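# Crossed Robustness: Worst-Case Minimax Rates for General Treatments with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation weighting emulates a randomized trial by classifying observed treatment–covariate pairs against permuted ones. Its guarantees, like those of doubly robust estimators, require learning a function of treatment and covariates jointly. We determine what is attainable when the Bayes classifier and the outcome regression are restricted only one variable at a time. We assume bounded outcomes and weights bounded above and below. The four classes of one-variable functions are known, and their fat-shattering dimensions have given polynomial exponents, possibly infinite. For all positive values of these exponents, we find the exact minimax exponent for the trial's mean outcome, in the worst case over such classes. There are large gains when the two nuisance functions are simple in different variables. Up to logarithms, the rate can be $n^{-1/3}$ when neither has a uniformly consistent estimator. It can be $n^{-1/2}$ when neither can be learned much faster than $n^{-1/8}$. The upper bounds are information-theoretic and do not provide an efficient algorithm.

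## 1 Introduction

An observational study tries to recover what a randomized trial would have shown. Under ignorability, this can be done by weighting the data until treatment is independent of the covariates. The weights are unknown, and they are especially hard to estimate when the treatment is a dose, a vector or a structured object.

Arbour, Dimmery and Sondhi (2019) observed that the stabilized weights are the density ratio between the product of the marginals and the joint distribution. Their method, permutation weighting, estimates this ratio with a binary classifier for any type of treatment. Their analysis ties the causal error to the classifier's regret. Doubly robust estimators add an outcome regression, and their bias is bounded by the product of the two estimation errors (Kennedy et al., 2017; Chernozhukov et al., 2018). Both arguments need at least one function of the pair (treatment, covariates) to be learned.

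In this paper, we show that the target of permutation weighting allows more. Because it is a product distribution, variation in the treatment and variation in the covariates can be handled by *different* models. It suffices, for example, that the classifier be simple in the covariates at each dose, and that the outcome be simple in the dose at each covariate value. We call this *crossed robustness*.

The paper makes three contributions, all under bounded outcomes and weights:

1. We give an **upper bound on the causal error** in terms of four one-variable classification complexities, for general treatments and unknown marginals.
2. We prove a **lower bound with the same exponent** for every choice of the four polynomial growth rates, in the worst case over classes. This locates the boundary of the root-$n$ exponent.
3. We extend the bound to **selection among dose-response curves**.

Section 2 sets up the problem and Section 3 describes the estimator. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 works through examples. The main proofs are in the appendices.

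## 2 Problem Statement and Related Work

We observe $n$ independent copies of $(A,X,Y)$. The treatment $A$ and covariates $X$ lie in standard Borel spaces, and $Y\in[0,1]$. Let $P$ be the law of $(A,X)$ and $Q=P_A\otimes P_X$ the product of its marginals. The marginals have densities with respect to fixed $\sigma$-finite measures and are otherwise arbitrary and unknown. Write
$$w=\frac{dQ}{dP},\qquad r=\frac1w,\qquad \eta=\frac{w}{1+w},\qquad \mu(a,x)=\mathbb E[Y\mid A=a,X=x].$$
Here $w$ is the stabilized weight and $\eta$ is the Bayes classifier of permuted against observed pairs.

**A1 (Ignorability).** $Y=Y(A)$, and $Y(a)$ is independent of $A$ given $X$ for each $a$.

**A2 (Bounded weights).** $1/\kappa\le w\le\kappa$ for a known $\kappa\ge2$.

The dose-response function is $\theta(a)=\int\mu(a,x)\,dP_X(x)$. For a known function $\phi$ with $|\phi|\le1$, we estimate
$$\theta_\phi=\mathbb E[\phi(A)\theta(A)].$$
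The choice $\phi\equiv1$ gives $\mathbb E_Q[\mu]$, the mean outcome in the emulated trial.

### 2.1 One-variable complexity

A class $s$-shatters points $z_1,\dots,z_d$ if there are thresholds $c_i$ such that, for each $\xi\in\{\pm1\}^d$, some member $f$ satisfies $\xi_i(f(z_i)-c_i)\ge s$ for all $i$. The largest such $d$ is the fat-shattering dimension $\operatorname{fat}_s$. It governs classification with margin $s$.

**A3 (Sections).** There are known classes of $[0,1]$-valued functions such that, for all $a$ and $x$,
$$\eta(a,\cdot)\in\mathcal G_X,\quad \eta(\cdot,x)\in\mathcal G_A,\quad \mu(a,\cdot)\in\mathcal M_X,\quad \mu(\cdot,x)\in\mathcal M_A .$$
For $0<s<1$, their dimensions $\operatorname{fat}_s$ are at most
$$Ks^{-p_X},\qquad Ks^{-p_A},\qquad Ks^{-q_X},\qquad Ks^{-q_A},$$
respectively. Here $K\ge1$ and the exponents lie in $(0,\infty]$.

An infinite exponent imposes no restriction. Norm-bounded logistic and kernel models have exponent $2$. Hölder balls of smoothness $\nu$ in $d$ variables have exponent $d/\nu$. For measurability, we assume each class has a countable subclass whose restrictions to any finite set are dense in those of the class.

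### 2.2 The product bound

Put $p=p_X+p_A$ and $q=q_X+q_A$. In the worst case over classes, $\eta$ and $\mu$ cannot be estimated in $L_2$ faster than $n^{-1/(2+p)}$ and $n^{-1/(2+q)}$ (Appendix C.4). Multiplying the two errors therefore gives at best the exponent
$$\gamma_{\rm prod}=\min\Big\{\frac12,\ \frac1{2+p}+\frac1{2+q}\Big\}.$$
It is zero if each nuisance function is unrestricted in one variable.

## 3 Augmented Permutation Weighting

The estimator has three steps.

1. **Permute.** Group the units in pairs and toss a fair coin for each pair. On heads, let $Z$ be the first unit's $(A,X)$ and draw a label $O\sim\text{Bernoulli}(Y)$. On tails, let $Z$ join the second unit's treatment to the first unit's covariates, and set $O=*$. We call $(Z,O)$ an *example*.
2. **Predict.** Set aside half of the examples, and call that half $B$. Process the rest in order. From $B$ and the first $j$ examples, form estimates $\hat r_j$ and $\hat\mu_j$.
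3. **Average.** Average the following scores, where $(Z,O)$ is example $j+1$ and $A$ is its treatment:
$$\psi_{j+1}(\phi)=\begin{cases}2\phi(A)\,\hat\mu_j(Z),&O=*,\\ 2\phi(A)\,\{O-\hat\mu_j(Z)\}/\hat r_j(Z),&O\ne *.\end{cases}$$

Given the past, the score has mean
$$\theta_\phi+\mathbb E_Q\big[\phi\,(r/\hat r_j-1)(\mu-\hat\mu_j)\big].\tag{1}$$

We take $\hat r_j$ and $\hat\mu_j$ from the posterior predictive distribution of the label, and bound the Bayes risk uniformly over priors. The minimax theorem then supplies one estimator that is valid throughout the model. That last step is not constructive.

To see why crossing helps, take a rectangle of treatments and covariates on which $r$ depends only on $a$ and $\mu$ only on $x$. The two functions are independent under $Q$ restricted to the rectangle. The observed mean outcome there equals the trial mean, however irregular the functions are.

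## 4 Properties

Suppose $p_Xq_A\le p_Aq_X$; otherwise exchange the subscripts $A$ and $X$ in what follows.

**Definition 4.1.** With $\lambda=1+(2-p_X)\alpha+(2-q_A)\beta$, let $\gamma$ be the smaller of $1/2$ and
$$\inf_{\alpha>\frac1{2+p},\ \beta>\frac1{2+q}}\ \max\Big\{\alpha+\beta,\ \frac{1+(2-p)\alpha}2,\ \frac{1+(2-q)\beta}2,\ \frac\lambda3,\ \frac{\lambda+2\max(\alpha,\beta)}4\Big\}.$$
A term containing an infinite exponent equals $-\infty$.

This is a small linear program. Its variables describe fluctuations of $\eta$ and $\mu$ of sizes $n^{-\alpha}$ and $n^{-\beta}$. Throughout, $C$ depends only on $\kappa$, $K$ and the four exponents.

### 4.1 Estimation

**Theorem 4.2 (Upper bound).** For any spaces and classes as in A3, any $|\phi|\le1$ and any $n\ge2$, there is an estimator such that
$$\mathbb E|\hat\theta_\phi-\theta_\phi|\le Cn^{-\gamma}\log^Cn$$
under every distribution satisfying A1–A3.

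**Theorem 4.3 (Lower bound).** For any four exponents in $(0,\infty]$, there are countable spaces and classes as in A3 on which the minimax absolute-error risk for $\mathbb E_Q[\mu]$, under A1–A3, is at least $n^{-\gamma-o(1)}$. This holds with $K=1$ and $\kappa=2$, and with a constant dose-response function.

The worst-case minimax risk is therefore $n^{-\gamma+o(1)}$. Particular classes may allow faster rates.

**Corollary 4.4 (Crossed models).** Let $p_X=q_A=a$ and $p_A=q_X=b$, where $a<\infty$ and $a\le b\le\infty$. Then
$$\gamma=\begin{cases}\min\Big\{\dfrac12,\ \dfrac{6+b-a}{3(2+a+b)}\Big\},&a\le2,\\[2mm] \dfrac1{1+a},&a\ge2.\end{cases}$$
The first expression is $1/3$ when $b=\infty$. In particular, $\gamma=1/2$ exactly when $5a+b\le6$.

*Proof.* The objective is convex and symmetric, so take $\alpha=\beta$. Its second and third terms are at most $2\alpha$. Its fifth is a convex combination of the first and fourth. It remains to minimize
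$$\max\{2\alpha,\ (1+2(2-a)\alpha)/3\}$$
over $\alpha>1/(2+a+b)$. For $a\le2$ the infimum is at the endpoint. For $a\ge2$ it is at the crossing $\alpha=1/(2+2a)$. ∎

### 4.2 Choosing among dose-response curves

**Theorem 4.5 (Selection).** Let $\vartheta_1,\dots,\vartheta_N$ be fixed $[0,1]$-valued curves, with $N\ge2$. There is a randomized selection rule $\hat\imath$ such that, under every distribution satisfying A1–A3,
$$\mathbb E\|\vartheta_{\hat\imath}-\theta\|_{L_1(P_A)}\le3\min_i\|\vartheta_i-\theta\|_{L_1(P_A)}+C\sqrt{\frac{\log N}n}+Cn^{-\gamma}\log^Cn .$$

The first two terms are the usual bound for minimum-distance selection in a randomized trial. The third is the cost of confounding. The proof of Theorem 4.3 shows that its exponent cannot be improved, even for two constant curves.

If $\theta$ lies in a known $\nu$-Hölder ball on $[0,1]^d$, selecting from a sup-norm net gives integrated error of order $n^{-\nu/(2\nu+d)}+n^{-\gamma}\log^Cn$.

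## 5 Connections to Prior Work

- **Beyond the product bound.** The product bound is optimal in several problems when only the nuisance error rates are known (Balakrishnan et al., 2023). Knowledge of a function class can improve it (Hirshberg and Wager, 2021). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) develop such improvements for black-box learners, chiefly in partially linear models. These bounds use the errors or complexities of whole nuisance functions. They give no convergence when neither is learnable.
- **Smoothness.** Higher-order estimators exploit known bases for Hölder classes (Robins et al., 2008; Bonvini and Kennedy, 2022). They can beat our worst-case rate on those classes. Our assumptions supply no basis. Our lower bound builds on the correlated perturbations of Robins et al. (2009).
- **Conditionally linear outcomes.** Graham and Pinto (2018) study outcomes that are linear in the treatment, with coefficients depending on the covariates. Only conditional moments of the treatment then matter. This is a finite-dimensional precursor of crossed robustness.
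- **Product spaces.** Livni and Mansour (2019) and Holzman, Moran and Shlimovich (2026) show that VC dimension along axis-parallel lines governs uniform estimation under product and nearly product distributions. They treat one class that is simple in every direction. Here each class may be unrestricted in one direction, and the exponents match.

The upper bound adapts the pinning, or correlation rounding, argument of Montanari (2008) and Raghavendra and Tan (2012). It also uses the information bound for sequential prediction of Yang and Barron (1999). The score is an online one-step estimator as in Luedtke and van der Laan (2016), and the selection rule follows Yatracos (1985).

## 6 Examples

The table evaluates Definition 4.1. The second column gives the lower bounds of Section 2.2.

| $(p_X,p_A,q_X,q_A)$ | Errors for $\eta$ and $\mu$ are at least of order | $\gamma_{\rm prod}$ | $\gamma$ |
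|---|---|---|---|
| $(2,2,2,2)$ | $n^{-1/6},\ n^{-1/6}$ | $1/3$ | $1/3$ |
| $(2,2,\infty,\infty)$ | $n^{-1/6},\ 1$ | $1/6$ | $1/4$ |
| $(2,\infty,\infty,2)$ | $1,\ 1$ | $0$ | $1/3$ |
| $(\frac12,\frac72,\frac72,\frac12)$ | $n^{-1/6},\ n^{-1/6}$ | $1/3$ | $1/2$ |
| $(a,6-5a,6-5a,a)$, $a\le1$ | both $n^{-1/(8-4a)}$ | $1/(4-2a)$ | $1/2$ |

The third row covers the model
$$\operatorname{logit}\eta(a,x)=\langle b(a),f(x)\rangle,\qquad \operatorname{logit}\mu(a,x)=\langle c(x),g(a)\rangle .$$
Here $f,g$ are known bounded feature maps into Hilbert spaces, and $b,c$ are arbitrary measurable maps with a known norm bound. Each dose has its own logistic classifier, and each covariate value has its own response curve.

Comparing the first three rows shows that it matters where assumptions are placed. Two crossed restrictions give the same exponent as all four. Two restrictions on the classifier alone give a worse one.

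## 7 Conclusion

Permutation weighting treats confounding as the difference between a joint distribution and the product of its marginals. We have shown that this product structure lets the classifier and the outcome model divide the work by variable. Under bounded weights and polynomial section complexities, the worst-case minimax exponent is exactly $\gamma$. Efficient algorithms, adaptation to unknown classes and unbounded weights remain open.

## Appendix A. Additional Definitions

In Appendices A and B, the set $B$ has $n$ examples, and so does the stream $(Z_1,O_1),(Z_2,O_2),\dots$. This uses $4n$ units and changes only constants. We take $n$ large. The symbol $\lesssim$ hides a factor $C\log^Cn$, and $\|\cdot\|$ is the $L_2$ norm over all randomness.

Draw the true distribution $\omega$ from a finitely supported prior on the model. Let $D_j$ be the first $j$ stream examples, and let $T$ be independent and uniform on $\{0,\dots,n-1\}$. Given $\omega$, draw an independent test point $Z_0=(A_0,X_0)\sim Q$. Set
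$$R=r(Z_0),\qquad M=\mu(Z_0).$$

A *hint* $V$ is a random element that contains $B$ and, given $\omega$, is independent of the stream, $T$ and $Z_0$. Hints other than $B$ appear only in the analysis. Write $\mathbb E_V$ and $\operatorname{Cov}_V$ for conditioning on $\mathcal F_V=\sigma(T,D_T,Z_0,V)$. Define
$$r_V=\mathbb E_VR,\qquad \mu_V=\frac{\mathbb E_V[RM]}{\mathbb E_VR},\qquad \Gamma=\sup_V\ \mathbb E|\operatorname{Cov}_V(R,M)|.$$

We also view $r_V,\mu_V$ as functions of $(j,D_j,z,V)$. By Bayes' rule, the law of $O_{j+1}$ on $(*,1,0)$, given $D_j$, $V$ and $Z_{j+1}=z$, is
$$\frac{\big(1,\ r_V\mu_V,\ r_V(1-\mu_V)\big)}{1+r_V}.\tag{2}$$
The estimator of Section 3 uses $\hat r=r_B$ and $\hat\mu=\mu_B$. From the definitions,
$$\mathbb E_VM=\mu_V-\operatorname{Cov}_V(R,M)/r_V,\qquad\text{so}\qquad \|\mathbb E_VM-\mu_V\|\le C\sqrt\Gamma.\tag{3}$$

If $V$ extends $V_0$, write $\partial U=\mathbb E_VU-\mathbb E_{V_0}U$. The law of total covariance gives
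$$\mathbb E|\operatorname{Cov}_{V_0}(U,U')|\le\mathbb E|\operatorname{Cov}_V(U,U')|+\|\partial U\|\,\|\partial U'\|.\tag{4}$$

We use two standard facts.

**(F1)** On any $m$ points, a $[0,1]$-valued class has a sup-norm $z$-cover of log-size at most $C(1+\operatorname{fat}_{z/4})\log^2(2m/z)$ (Anthony and Bartlett, 1999, Theorem 12.8).

**(F2)** Let $h^2=\int(\sqrt{d\pi}-\sqrt{d\pi'})^2$ for probability measures $\pi,\pi'$. Then $h^2\le\mathrm{KL}(\pi\|\pi')$. Moreover, for events $E$ and functions $f$,
$$\pi'(E)\le2\pi(E)+2h^2,\qquad |\pi f-\pi'f|\le h\big(\sqrt{\pi f^2}+\sqrt{\pi'f^2}\big).$$

## Appendix B. Proofs of the Upper Bounds

The main task is to prove $\Gamma\lesssim n^{-\gamma}$. This statement is symmetric in $A$ and $X$, so we keep the labeling of Section 4.

### B.1 Coding and pinning

Call a section with $a$ fixed a *row*, and a section with $x$ fixed a *column*. The first lemma is an interpolation bound in the style of Anthony and Bartlett (2000).

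**Lemma B.1.** Suppose $p_X<\infty$. For each dyadic $s\in[1/n,1]$ there is a list of functions, determined by $B$, of log-size $\lesssim s^{-p_X}$. A member $c_s$ can be selected from $B$ and the row $r(A_0,\cdot)$ so that
$$\Pr(|R-c_s(X_0)|>s)\lesssim s^{-p_X}/n.$$
The corresponding statement holds for each of the other three classes with a finite exponent.

*Proof.* By A2, $r$ is a Lipschitz function of $\eta$. It therefore suffices to treat a $[0,1]$-valued class, with a constant change of scale.

Let $z=s/5$. From the countable subclass, greedily choose a maximal set that is more than $2z$-separated in sup norm on the covariates of $B$. Its size is bounded by (F1). Each $f$ in the class is within $3z$ of a chosen member on those points.

Fix $\omega$, $f$ and $u\ge8/n$. Suppose some $c$ in the countable subclass is within $3z$ of $f$ on the sample, while $P_X(|f-c|>5z)>u$. By Chebyshev's inequality, with probability at least $1/2$, a second sample of size $n$ has at least $nu/2$ points where $|f-c|>5z$.

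In that event, take a $z$-cover on the two samples together. Some element of it is within $4z$ of $f$ on the whole first sample, but not at $nu/2$ points of the second. Under independent swaps of corresponding sample points, a fixed element has this property with probability at most $2^{-nu/2}$. The original event thus has probability at most $2e^H2^{-nu/2}$, where $H\lesssim s^{-p_X}$ by (F1).

Integrate over $u$. Given $\omega$, the row, $B$ and $X_0$ are independent, so the claim follows. ∎

We clip list members to the range of $r$ or $\mu$. The *code at scale $s$* is the tuple of selections at all dyadic scales $\ge s$. Its *length* is a deterministic bound $H\ge1$ on the log of its number of values given $B$. For a class with exponent $e$, we have $H\lesssim s^{-e}$. Row codes are functions of $(\omega,B,A_0)$, and column codes are functions of $(\omega,B,X_0)$.

**Lemma B.2.** Enlarge a hint $V_0$ by $b$ fresh examples, independent coins, and a discrete variable $W$ whose entropy given all of these is at most $h$. Suppose the result is a hint, and let $V$ be any part of it containing $V_0$. Then
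$$\|r_V-r_{V_0}\|^2+\|\mu_V-\mu_{V_0}\|^2\le C(b+h)/n .$$

*Proof.* Let $e_j\in[0,\log3]$ be the entropy of $O_{j+1}$ given $(D_j,Z_{j+1},V_0)$, extending the stream as needed. By exchangeability, the fresh examples reduce this entropy to $e_{j+b}$. Over $j<n$, these reductions total at most $b\log3$. The coins give no reduction. By the chain rule, the further reductions due to $W$ total at most $h$. Hence
$$\sum_{j<n}I(V;O_{j+1}\mid D_j,Z_{j+1},V_0)\le b\log3+h .$$
Now apply Pinsker's inequality. The pair $(r_V,\mu_V)$ is a Lipschitz function of the vector (2). Given $\omega$, the law $(P+Q)/2$ of $Z_{j+1}$ is at least $Q/2$. ∎

**Lemma B.3 (Pinning).** For each hint $V_0$ and each $k\in[1,n]$, there is an extension $V$ with
$$\|r_V-r_{V_0}\|+\|\mu_V-\mu_{V_0}\|\lesssim\sqrt{k/n},\qquad \|\partial M\|\lesssim\sqrt{k/n}+\sqrt\Gamma.\tag{5}$$
In addition, every row code $g$ and column code $g'$, of lengths $H$ and $H'$, satisfy
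$$I(g;g'\mid\mathcal F_V)\lesssim HH'/k.\tag{6}$$

*Proof.* Round $k$ up to an integer. Enumerate the row codes of both functions as $g_1,\dots,g_d$, with lengths $H_i$. There are $d=O(\log n)$ of them.

Take the treatments $A^1,\dots,A^k$ of $k$ fresh examples. For each $u\le k$, independently choose type $i$ with probability $1/(dH_i)$, and choose no type with the remaining probability. Let $\Lambda_u$ record $A^u$, the type, and the code of that type for the row at $A^u$. Given $B$ and the types, the recorded codes have total entropy at most $k$. By Lemma B.2 and (3), each hint $V_u=(V_0,\Lambda_{<u})$ satisfies (5).

Put $\mathcal E=(T,D_T,X_0,V_0)$. A column code $g'$ is a function of $(\omega,\mathcal E)$, and the chain rule gives
$$\sum_{u\le k}I(g';\Lambda_u\mid\mathcal E,\Lambda_{<u})\le H'.$$
Because $Q$ is a product, $A^u$ and $A_0$ have the same law given $(\omega,\mathcal E,\Lambda_{<u})$. Conditioning on $A^u$ and the type therefore shows that the $u$-th summand is at least
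$$\sum_i\frac{I(g';g_i\mid\mathcal F_{V_u})}{dH_i}.$$
Divide by $H'$ and sum over the $O(\log n)$ column codes. The best $u$ gives (6). ∎

We call such a $V$ a *$k$-pinning* of $V_0$. Suppose that, given $\mathcal F_V$, the variable $U$ is a function of $g$ and $U'$ is a function of $g'$. Apply (F2) to the conditional joint law of the codes and the product of their conditional marginals. With Cauchy–Schwarz, this gives
$$\mathbb E|\operatorname{Cov}_V(U,U')|\lesssim\min\{\|U\|\,\|U'\|_\infty,\ \|U\|_\infty\|U'\|\}\sqrt{HH'/k}.\tag{7}$$

Put $\bar p=\max(p,2)$ and $\bar q=\max(q,2)$.

**Lemma B.4.** After a $k$-pinning, for $s\in[n^{-1/2},1]$,
$$\mathbb E(|R-r_V|-s)_+^2\lesssim s^{2-\bar p}/k,\qquad \mathbb E(|M-\mu_V|-s)_+^2\lesssim s^{2-\bar q}/k,$$
whenever the respective exponent is finite.

*Proof.* Let $c$ and $c'$ be the row and column approximations to $R$ at scale $z$. By Lemma B.1, $\Pr(|c-c'|>2z)\lesssim z^{-p}/n$.

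Let $(\tilde R,\tilde M,\tilde c')$ be a conditionally independent copy of $(R,M,c')$ given $\mathcal F_V$. By (6) and (F2), $\Pr(|c-\tilde c'|>2z)\lesssim z^{-p}/k$. Hence
$$\Pr(|R-\tilde R|>4z)\lesssim z^{-p}/k.$$
Integrating this tail gives $\mathbb E(|R-\tilde R|-s)_+^2\lesssim s^{2-\bar p}/k$. Jensen's inequality replaces $\tilde R$ by $r_V$.

The argument for $M$ is the same. There Jensen's inequality uses the weights $\tilde R/r_V\le\kappa^2$. ∎

### B.2 Localization

Choose a power of four $\epsilon\in[n^{-\gamma},4n^{-\gamma})$, and set $\delta=\sqrt\epsilon$. Note that $n^{-1/2}\le\epsilon\le1$. Let $s_0$ be the smallest $s\in[\epsilon,1]$ with
$$s^{-\bar p}\le n\max(s,\epsilon/s)^2,\tag{8}$$
taking $s_0=1$ if $p=\infty$. Inequality (8) then holds throughout $[s_0,1]$. Define
$$\rho_1(s)=\begin{cases}1,&s\le s_0,\\ (s_0/s)^{1+\bar p/2},&s>s_0.\end{cases}$$
Define $t_0$ and $\rho_2$ in the same way from $\bar q$.

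**Lemma B.5.** Every hint $V_0$ has an extension $V_1$ with
$$\mathbb E|\operatorname{Cov}_{V_0}(R,M)|\lesssim\mathbb E|\operatorname{Cov}_{V_1}(R,M)|+\epsilon+\sqrt{\epsilon\Gamma}.$$
There are also $\mathcal F_{V_1}$-measurable $\bar R\in[1/\kappa,\kappa]$ and $\bar M\in[0,1]$ such that, for $s\in[s_0,1]$ and $t\in[t_0,1]$,
$$\mathbb E(|R-\bar R|-s)_+^2\lesssim s^2\rho_1(s),\qquad \mathbb E(|M-\bar M|-t)_+^2\lesssim t^2\rho_2(t).\tag{9}$$

*Proof.* We treat $R$ first. If $p=\infty$, then (9) is trivial.

Suppose $s_0\ge\delta$, and take $\bar R=r_{V_0}$. By (8), $n^{-1/2}\le s_0^{1+\bar p/2}$. For a given $s$, use an auxiliary pinning with $k=(ns^{2-\bar p})^{1/2}\le n$. Lemma B.4 and (5) bound the left side of (9), up to logarithms, by
$$s^{2-\bar p}/k+k/n\lesssim s^{1-\bar p/2}n^{-1/2}\le s^2\rho_1(s).$$
The auxiliary pinning is then discarded.

Suppose instead $s_0<\delta$. Take $O(\log n)$ scales $\delta=z_0>\dots>z_l=s_0$ with successive ratios at most $2$. Apply successive pinnings with $k_i=n\epsilon^2/z_i^2\le n$. By (8), $k_i\ge z_i^{-\bar p}$. Lemma B.4 therefore gives $\|R-r_V\|\lesssim z_i$ after step $i$.

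It follows that step $i$ has $\|\partial R\|\lesssim z_i$. For $i=0$ this is (5), and for $i>0$ it follows from the previous step. Also $\|\partial M\|\lesssim\epsilon/z_i+\sqrt\Gamma$. By (4), each step costs $\lesssim\epsilon+\sqrt{\epsilon\Gamma}$. Let $\bar R$ be the last $r_V$. Lemma B.4 gives the bound $s^2(s_0/s)^{\bar p}\le s^2\rho_1(s)$.

Now repeat for $M$, starting from the hint just obtained and using $\mu_V$ as the center. If $t_0<\delta$, the first step costs $\lesssim\delta(\delta+\sqrt\Gamma)$. Each later step has $\|\partial M\|\lesssim z_i$ and $\|\partial R\|\lesssim\epsilon/z_i$. ∎

### B.3 The covariance bound

**Proposition B.6.** For every finitely supported prior, $\Gamma\lesssim n^{-\gamma}$.

*Proof.* Fix $V_0$ and apply Lemma B.5. Put $R^\circ=R-\bar R$ and $M^\circ=M-\bar M$. By (9), $\|R^\circ\|\lesssim s_0$ and $\|M^\circ\|\lesssim t_0$.

Consider dyadic $\sigma,\tau\in[\epsilon,1]$ with $\sigma\tau=\epsilon$. Call the pair *active* if $\sigma<s_0$ and $\tau<t_0$, and give it the budget
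$$k=n\max(\sigma,\tau)^2.$$

**Step 1: the budget suffices.** For an active pair we claim that
$$\Phi(s,t):=s^{2-p_X}t^{2-q_A}\min\{\rho_1(s),\rho_2(t)\}\le k\epsilon^2\qquad(\sigma\le s\le1,\ \tau\le t\le1).\tag{10}$$
An active pair can exist only if $p,q>2$, since $p\le2$ forces $s_0=\epsilon$, and likewise for $q$.

First let $s=n^{-\alpha}\in(\sigma,s_0)$ and $t=n^{-\beta}\in(\tau,t_0)$. Then $st>\epsilon$, and (8) and its analogue for $t$ both fail. So $(\alpha,\beta)$ is feasible in Definition 4.1, and the first three terms there are below $\gamma$. One of the last two is therefore at least $\gamma$. Thus $p_X,q_A<\infty$ and
$$s^{2-p_X}t^{2-q_A}\min(s^2,t^2,\epsilon)\le n\epsilon^4 .$$
The minimum is at least $\min(\sigma,\tau)^2$. With continuity, this proves (10) on $[\sigma,s_0]\times[\tau,t_0]$.

The function $s^{2-p_X}\rho_1(s)$ decreases beyond $s_0$, and $t^{2-q_A}\rho_2(t)$ decreases beyond $t_0$. This proves (10) when only one threshold is exceeded. It also does so when both are exceeded and $\max(p_X,q_A)\ge2$.

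In the remaining case, both thresholds are exceeded and $p_X,q_A<2$. Let $\rho=\min\{\rho_1(s),\rho_2(t)\}$. If $\rho\le n^{-1/2}$, then $\Phi\le n^{-1/2}$. Otherwise,
$$\Phi(s,t)\le\big(s_0\rho^{-2/(2+p)}\big)^{2-p_X}\big(t_0\rho^{-2/(2+q)}\big)^{2-q_A}\rho .$$
The right side is a power function of $\rho\in[n^{-1/2},1]$, so it is largest at an endpoint. At $\rho=1$ it equals $\Phi(s_0,t_0)$. At $\rho=n^{-1/2}$ it is at most $n^{-1/2}$, because $s_0\le n^{-1/(2+p)}$ and $t_0\le n^{-1/(2+q)}$. Finally, $n^{-1/2}\le n\epsilon^3\le k\epsilon^2$. This proves (10).

Taking $(s,t)=(\sigma,\tau)$ in (10) also gives $\sigma^{-p_X}\le n$ and $\tau^{-q_A}\le n$.

**Step 2: decomposition by scale.** Suppose an active pair exists. For dyadic $s\le1$, soft-threshold the centered row approximation:
$$U_s=\operatorname{sgn}(c_s(X_0)-\bar R)\,\big(|c_s(X_0)-\bar R|-3s\big)_+ .$$
Set $U_2=0$, and let $\Delta_s$ be $U_s-U_{2s}$ clipped to $[-12\kappa s,12\kappa s]$.

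Say scale $s$ *fails* if $|R-c_s(X_0)|>s$. If it does not fail, then $|U_s-R^\circ|\le4s$, and $U_s\ne0$ forces $|R^\circ|>2s$. For $s>s_0$, the failure probability is $\lesssim s^{-p}/n\le\rho_1(s)$, since $s_0^{-p}\le n$. So (9) and Markov's inequality give
$$\|\Delta_s\|_\infty\lesssim s,\qquad\|\Delta_s\|^2\lesssim s^2\rho_1(s).\tag{11}$$

If no scale $\ge\sigma$ fails, then $\sum_{s\ge\sigma}\Delta_s=U_\sigma$. If the largest failing scale is $s$, this sum is within $Cs$ of $R^\circ$. For an active pair, therefore,
$$\Big\|R^\circ-\sum_{s\ge\sigma}\Delta_s\Big\|^2\lesssim\sigma^2+\sum_{s\ge\sigma}\frac{s^{2-p_X}}n\lesssim\sigma^2 .$$

Define $\Delta'_t$ in the same way from the column codes of $\mu$. Let $V$ be a $k$-pinning of $V_1$. By (7), (10) and (11),
$$\mathbb E|\operatorname{Cov}_V(\Delta_s,\Delta'_t)|\lesssim\sqrt{\Phi(s,t)/k}\le\epsilon\qquad(s\ge\sigma,\ t\ge\tau).\tag{12}$$

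**Step 3: summation.** For each dyadic $\sigma\in[\epsilon,1]$, define
$$R_\sigma=\begin{cases}0,&\sigma\ge s_0,\\ \sum_{s\ge\sigma}\Delta_s,&(\sigma,\epsilon/\sigma)\text{ active},\\ R^\circ,&\text{otherwise}.\end{cases}$$
Define $M_\tau$ likewise. In every case, $\|R^\circ-R_\sigma\|\lesssim\sigma$ and $\|M^\circ-M_\tau\|\lesssim\tau$.

Write $[\cdot,\cdot]$ for $\operatorname{Cov}_{V_1}$. By bilinearity,
$$[R,M]=[R_\delta,M_\delta]+[R^\circ-R_\delta,M^\circ]+[R^\circ,M^\circ-M_\delta]-[R^\circ-R_\delta,M^\circ-M_\delta].$$
Telescope the middle terms. By Cauchy–Schwarz, up to an $L_1$ error $\lesssim\epsilon$, the covariance $[R,M]$ equals
$$[R_\delta,M_\delta]+\sum_{\epsilon\le\sigma<\delta}[R_\sigma-R_{2\sigma},M_{\epsilon/\sigma}]+\sum_{\epsilon\le\tau<\delta}[R_{\epsilon/\tau},M_\tau-M_{2\tau}].$$

Each term belongs to one pair $(\sigma,\tau)$ and vanishes unless that pair is active. For an active pair, apply (4) with its $k$-pinning. The two arguments are sums of $\Delta_s$ with $s\ge\sigma$ and of $\Delta'_t$ with $t\ge\tau$. By (12), the remaining covariance is $\lesssim\epsilon$.

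Since $\sqrt{k/n}=\max(\sigma,\tau)$, inequality (5) and the approximation bounds control the product term in (4). Up to logarithms, it is at most:

- $\delta(\delta+\sqrt\Gamma)$ for the first term;
- $\sigma(\tau+\sqrt\Gamma)$ in the first sum, where $\sigma<\delta$;
- $\sigma\tau$ in the second sum.

There are $O(\log n)$ terms. Taking the supremum over $V_0$ yields $\Gamma\lesssim\epsilon+\sqrt{\epsilon\Gamma}$. Since $\Gamma$ is finite, $\Gamma\lesssim\epsilon$. ∎

### B.4 Proofs of Theorems 4.2 and 4.5

Let $V=(B,W)$, where $W$ is a function of $\omega$ with at most $e^h$ values. By (3),
$$b:=\mathbb E_V\Big[\Big(\frac R{r_B}-1\Big)(M-\mu_B)\Big]=\Big(\frac{r_V}{r_B}-1\Big)(\mu_V-\mu_B)+\frac{\operatorname{Cov}_V(R,M)}{r_V}.$$
Lemma B.2 gives $\mathbb E|b|\le C(h/n+\Gamma)$.

Put $\mathcal H_j=\sigma(V,D_j)$ and $b_j=\mathbb E[\,|b|\mid\mathcal H_j,T=j]$. By (1), for every $\phi$,
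$$\big|\mathbb E[\psi_{j+1}(\phi)-\theta_\phi\mid\mathcal H_j]\big|\le b_j,\qquad \frac1n\sum_{j<n}\mathbb Eb_j\le C(h/n+\Gamma).\tag{13}$$

*Estimation.* Take $W$ to be $\theta_\phi$ rounded to a multiple of $1/n$, so $h=O(\log n)$. The scores are bounded and adapted to $(\mathcal H_j)$. By (13), their conditional means are within $b_j+1/n$ of $W$. Their average therefore has Bayes risk at most $C(n^{-1/2}+\Gamma)$, and we may clip it to $[-1,1]$.

*Selection.* Take $W$ to be the index of a best candidate, and let $d_*$ be its distance to $\theta$. Let $\phi$ range over the functions $\operatorname{sgn}(\vartheta_i-\vartheta_{i'})$. Choose $\hat\imath$ to minimize
$$S_i=\max_\phi\Big|\frac1n\sum_{j=1}^n\{\psi_j(\phi)-\phi(A_j)\vartheta_i(A_j)\}\Big|.$$
For $i=W$ the summands are bounded and adapted. Their conditional means are at most $b_{j-1}+\mathbb E[d_*\mid\mathcal H_{j-1}]$ in absolute value. We may assume $\log N\le n$, since the theorem is otherwise trivial. Azuma's inequality then gives
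$$\mathbb ES_W\le\mathbb Ed_*+C\sqrt{\log N/n}+C\Gamma.$$

The empirical $L_1$ distance between $\vartheta_{\hat\imath}$ and $\vartheta_W$ is at most $2S_W$. The expected largest gap between empirical and population distances of candidates is at most $C\sqrt{\log N/n}$. The triangle inequality gives the bound of Theorem 4.5, averaged over the prior.

*From Bayes to minimax.* The model is dominated. So the rules with values in $[-1,1]$, or in the simplex on $N$ points, form a convex weak\*-compact subset of an $L_\infty$ space. The risk, less $3d_*$ in the selection problem, is convex and weak\* lower semicontinuous in the rule. It is affine in the finitely supported prior.

Under these conditions, Fan's (1953) theorem allows the minimum over rules and the supremum over priors to be exchanged. Proposition B.6 completes both proofs. ∎

## Appendix C. Proof of the Lower Bound

If $\gamma=1/2$, two unconfounded Bernoulli models whose means differ by $n^{-1/2}/4$ give the bound at sample size $n$. Suppose $\gamma<\gamma'<1/2$, and put $\epsilon=n^{-\gamma'}$. We construct a finite model with minimax risk at least $c\epsilon$ for each large $n$.

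### C.1 Parameters

Choose $(\alpha,\beta)$ in Definition 4.1 with all five terms below $\gamma'$. Set $s=n^{-\alpha}$ and $t=n^{-\beta}$. Choose $\sigma\le s$ and $\tau\le t$ with $\sigma\tau=\epsilon$ and $\max(\sigma,\tau)$ as small as possible. Then
$$k:=n\max(\sigma,\tau)^2=n\max(\epsilon,\ \epsilon^2/s^2,\ \epsilon^2/t^2).$$
The choice of $(\alpha,\beta)$ gives the following, each with a polynomial margin:
$$s^{-p}\ge\max(k,ns^2),\qquad t^{-q}\ge\max(k,nt^2),\tag{14}$$
$$\min\{s^{-p_X}t^{-q_A},\ s^{-p_A}t^{-q_X}\}\,(st/\epsilon)^2\ge k.\tag{15}$$

For (14), note that $\epsilon\le\max(s^2,\epsilon^2/s^2)$ and $\epsilon/t\le s$. For the second product in (15), note that it is at least $\min(s^{-p},t^{-q})$. Otherwise $q_X\beta<p_X\alpha$ and $p_A\alpha<q_A\beta$, contradicting $p_Xq_A\le p_Aq_X$.

Use the margin to replace all four exponents by strictly smaller finite ones for which (14) and (15) still hold. Factors $O(\log n)$ in the dimension bounds will then be harmless.

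Now move $(\log s,\log t)$ linearly toward $(\log\sigma,\log\tau)$. This preserves (14). Stop when (15) becomes an equality or the endpoint is reached.

*Case I: equality.* The construction below works with the roles of $A$ and $X$ exchanged, so assume the first product attains the minimum. Choose powers of four
$$v\asymp s^{-p_X},\quad u\asymp t^{-q_A},\quad l_1\asymp(s/\sigma)^2,\quad l_2\asymp(t/\tau)^2.$$
Put $k_1=\lceil ns^2/(uv)\rceil$ and $k_2=\lceil nt^2/(uv)\rceil$. Here $uvl_1l_2\asymp k$.

*Case II: the endpoint.* Put $l_1=l_2=k_1=k_2=1$. Choose integers $u\asymp\min(s^{-p_A},t^{-q_A})$ and $v\asymp\min(s^{-p_X},t^{-q_X})$.

In both cases, (14) and (15) give $uvl_1l_2\ge ck$ and
$$v\le Cs^{-p_X},\quad u(l_1l_2+k_1)\le Cs^{-p_A},\quad v(l_1l_2+k_2)\le Ct^{-q_X},\quad u\le Ct^{-q_A}.\tag{16}$$
Let $L$ be a power of two, of the order of a sufficiently large fixed power of $n$.

### C.2 Construction

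Write $[m]=\{1,\dots,m\}$. Treatments and covariates have the form
$$a=(i,g,h,z,e)\in[u]\times[l_2]\times[k_1]\times\mathbb F_L\times\{\pm1\},$$
$$x=(i',\zeta,h',z',e')\in[v]\times\{\pm1\}^{l_1\times L}\times[k_2]\times\mathbb F_L\times\{\pm1\}.$$
The prior draws the following, independently and uniformly:

- an index $\xi(i,i',g,b)\in[L]$ for each $(i,i',g)$ and each $b\in[l_1]$;
- an affine map $\pi_{i,i',h}$ of $\mathbb F_L$ for each $(i,i',h)$;
- an affine map $\pi'_{i,i',h'}$ of $\mathbb F_L$ for each $(i,i',h')$.

The values of a random affine map are uniform and pairwise independent.

Let $S_{g,b}=\zeta_{b,\xi(i,i',g,b)}$ and $\bar S_g=l_1^{-1}\sum_bS_{g,b}$. Define
$$F(a,x)=ee'S_{g,b},$$
where $b$ is the image of $\pi_{i,i',h}(z)$ under a fixed map $\mathbb F_L\to[l_1]$ with equal fibers. Averaging $F$ over the maps $\pi$ gives $ee'\bar S_g$.

Identify $[l_2]$ with a binary cube. The Fourier coefficients of a function $f:[l_2]\to\{-1,0,1\}$ are multiples of $1/l_2$. By Parseval's identity, their absolute values sum to at most $\sqrt{l_2}$. Since $2l_2^{3/2}$ divides $L$, we can fix signed characters $\chi_{f,j}$, for $j\in\mathbb F_L$, whose average is $f/\sqrt{l_2}$. Unused indices are split equally between the constants $\pm1$. Define
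$$G(a,x)=ee'\chi_{f,j}(g),\qquad f=(\operatorname{sgn}\bar S_g)_{g\in[l_2]},\quad j=\pi'_{i,i',h'}(z').$$
Averaging $G$ over the maps $\pi'$ gives $ee'\operatorname{sgn}(\bar S_g)/\sqrt{l_2}$.

Give $(A,X)$ the density $1+sF$ relative to the uniform law, and let $Y$ be Bernoulli with mean $\frac12+tG$. Because of the signs $e,e'$, both $F$ and $G$ average to zero in either variable. Hence the marginals are uniform, $r=1+sF$, and $\theta\equiv\frac12$. Assumption A2 holds with $\kappa=2$ for large $n$.

We now count sections over all draws from the prior. Apart from a global sign:

- A row of $F$ is specified by one coordinate of $\zeta$ for each $i'$.
- A column of $F$ is specified by $l_1l_2$ signs and $k_1$ affine maps for each $i$.
- A row of $G$ is specified by $g$, together with $l_1l_2$ indices and $k_2$ affine maps for each $i'$.
- A column of $G$ is specified by one signed character for each $i$.

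The log-counts are at most $C\log n$ times the four left sides in (16). The sections of $\eta$ lie within $s$ of $\frac12$, and those of $\mu$ within $t$. So their fat-shattering dimensions vanish at larger scales. At the remaining scales, they are at most the base-two log-counts.

Thus A3 holds for the original exponents, with $K=1$ and $n$ large. It still holds after adding the constants $\frac12$ and, for $\mu$, $\frac12+\Delta$, where
$$\Delta=st\,l_2^{-1/2}\,\mathbb E|\bar S_g|\asymp\epsilon .$$
The order of $\Delta$ follows from Khintchine's inequality.

### C.3 Indistinguishability

We show that the mixture of $n$-sample laws is within $o(1)$, in total variation, of the unconfounded model $r\equiv1$, $\mu\equiv\frac12+\Delta$.

Let $f_\omega$ be a random density, $f_{\omega'}$ an independent copy and $f_0$ a reference density. Put
$$J=\int(f_\omega-f_0)(f_{\omega'}-f_0)/f_0.$$
Suppose $J\le\sum_jW_j$, where the $W_j$ are independent and $|W_j|\le C/n$. Since $1+J\ge0$,
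$$1+\chi^2\big(\mathbb Ef_\omega^{\otimes n}\,\big\|\,f_0^{\otimes n}\big)=\mathbb E(1+J)^n\le\prod_j\mathbb Ee^{nW_j}\le\exp\Big(C'\sum_j\mathbb E|nW_j|\Big).\tag{17}$$

With $y=2Y-1$, one observation has density $(1+sF)(1+2tyG)$ relative to the uniform law. We apply (17) three times. All reference densities are bounded away from zero.

*The maps $\pi$.* Fix the other prior variables, and let $f_0$ be the mean density over $\pi$. Split $J$ according to the cell $(i,i',h)$. The contributions are independent. Each cell has mass $1/(uvk_1)\le1/(ns^2)$, and the integrand is at most $Cs^2$ in absolute value, so $|W_j|\le C/n$.

Each $W_j$ is an average over $z\in\mathbb F_L$ of centered, pairwise independent terms. Hence $\mathbb E|nW_j|\le CL^{-1/2}$, and the right side of (17) tends to one.

*The maps $\pi'$.* The same argument applies to the averaged density, with cells $(i,i',h')$ and amplitude $t$. In Case II these two steps are unnecessary, because $F$ and $G$ do not depend on the maps.

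*The indices $\xi$.* The density is now
$$1+see'\bar S_g+2y\,t\,l_2^{-1/2}ee'\operatorname{sgn}\bar S_g+2y\,st\,l_2^{-1/2}|\bar S_g| .$$
Take $f_0=1+2y\Delta$. For fixed $(e,e',y)$, the difference is a symmetric function of $l_1$ independent signs. It has mean zero and variance at most $C\max(\sigma,\tau)^2$.

If two sets of arguments share $o$ signs, the covariance of the two values of such a function is at most $o/l_1$ times its variance (Hoeffding, 1948). Therefore
$$J\le\frac{C\max(\sigma,\tau)^2}{uvl_1l_2}\sum_{i,i',g,b}\mathbf 1\{\xi(i,i',g,b)=\xi'(i,i',g,b)\}.$$
The coefficient is at most $C'/n$. The indicators are independent with mean $1/L$, so the right side of (17) again tends to one.

The triangle inequality proves the claim. The two models have constant dose-response functions that differ by $\Delta$. By Le Cam's two-hypothesis bound, every estimator has maximum risk at least $\Delta/3$ for large $n$.

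To obtain a single model, take the disjoint union of these spaces over all large $n$ and a sequence $\gamma'\downarrow\gamma$. When $\gamma=1/2$, use the two-point models instead. Extend every function by $\frac12$ outside its own block.

A shattered set cannot meet two blocks, since some sign pattern would require a value other than $\frac12$ in both. So the dimension bounds persist, and Theorem 4.3 follows. ∎

### C.4 The nuisance lower bounds

Put $s=\frac14n^{-1/(2+p)}$, $u=\lfloor s^{-p_A}\rfloor$ and $v=\lfloor s^{-p_X}\rfloor$, replacing an infinite value by $n$. On $([u]\times\{\pm1\})\times([v]\times\{\pm1\})$, take $r=1+see'\xi_{i,i'}$ with arbitrary signs $\xi_{i,i'}$.

There are at most $2^v$ rows and $2^u$ columns, so A3 holds. Flipping one sign changes the $n$-sample law by Kullback–Leibler divergence $O(ns^2/(uv))=O(1)$. Assouad's lemma then gives $L_2$ error at least $cs$ for $\eta$. The same construction in the outcome mean, with $r\equiv1$ and the exponents $q_A,q_X$, gives the bound for $\mu$.
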